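# Tight Support Exponents for Exact Compilation of Hidden Integer Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact privacy accounting for integer feedback with hidden rounding optimizes one preparation against many output branches. For memory $m$ and $C$ participations, Yang, Wen, Yu and Yuan give an algorithm with support-width exponent $(m^2+m+1)C-m-1$ and leave its optimality open. We show that, for every fixed $m\ge2$, the optimal exponent is $m(m+1)C-\Theta_m(\sqrt C)$. The upper bound is unconditional and improves the earlier exponent for all $m,C\ge2$. The lower bound assumes the Strong Exponential Time Hypothesis (SETH) and uses numbers of polylogarithmic bit length. Its proof writes a truth assignment into the likelihood ratio and decodes it with the last $O(\sqrt C)$ participations. For $m=1$, the same arguments place the exponent between $2C-O(\sqrt C)$ and $3C-\Omega(\sqrt C)$.

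## 1 Introduction

Correlated integer noise can be generated by drawing a fresh innovation and subtracting a randomly rounded combination of the last $m$ noise values. When the rounding coin is hidden, privacy depends on the remainders being rounded. Yang, Wen, Yu and Yuan [1] express the worst case over $C$ adaptive unit participations as a finite game. The player fixes a *preparation*, a word of rounding phases that binds every output branch until the two conditional noise registers agree again.

For an innovation law of support width $\ell$, Theorem 4 of [1] evaluates this game exactly in time $\ell^{(m^2+m+1)C-m-1}$, up to factors polynomial in the bit length $\kappa$. Let $E^*(m,C)$ be the infimum of all $E$ for which time $\ell^E\kappa^{O(1)}$ suffices. We bound $E^*$ from both sides.

**Faster exact compilation.** For $m\ge2$, the coefficient of $C$ drops from $m^2+m+1$ to $m^2+m$. Storing complete testing curves for the last participations removes a further $\sqrt{2m(m+1)C}-O_m(1)$ from the exponent (Theorem 2). At $m=2,C=10$, the exponent falls from 67 to 52.

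**A matching lower bound.** SETH excludes the exponent $m(m+1)(C-3\lceil\sqrt{2C}\rceil-8)$ (Theorem 3). Under SETH, each fixed $m\ge2$ therefore satisfies
$$
E^*(m,C)=m(m+1)C-\Theta_m(\sqrt C)\qquad(C\to\infty).\tag{1}
$$

The square root has the same origin in both bounds. A testing curve with budget $c$ has at most $\ell^{O(c^2)}$ pieces, so it can be stored when $c$ is a small multiple of $\sqrt C$. When $c$ is a larger multiple, the curve can encode a formula in $\Theta(C\log\ell)$ variables.

Section 3 defines the game, Section 4 gives the algorithm, and Section 5 gives the reduction. Appendices A–C complete the proofs.

## 2 Related work

The game, its connection to discrete-Gaussian privacy, the reduction to critical phases and the reuse of consumed prefixes are due to [1]. Another version of that preprint [2] states polynomial-time computability using the same cover. We know of no smaller exponent and no earlier lower bound for this problem. Our algorithm combines the tools of [1] with piecewise-linear value functions [3] and a meet-in-the-middle balance [4].

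Optimal composition of differential privacy is #P-complete when the number of mechanisms grows [5]. Conditional lower bounds are also known for planning in partially observable processes [6], where the reduction designs the states, transitions and rewards. Here the horizon is constant, the feedback is linear, and one innovation law serves every step.

Our reduction borrows two ideas. Reading a number in successive blocks is the bit-extraction method for neural networks [7,8]. Paying a maximizing player by a quadratic score, so that it reports the correct block, follows rational proofs [9]. The contribution is to implement them inside the feedback mechanism and to cancel the convex terms they introduce.

## 3 Mechanism and critical phases

### 3.1 The preparation game

The input contains taps $a\in\mathbb Z^m$ and $B\ge2$, with $\gcd(a_1,B)=1$ and $\sum_i|a_i|<B$. It also contains a law $\nu$ on $[-L,L]\cap\mathbb Z$ with common denominator $S$, and integer weights $x,y\ge0$, not both zero. Rational weights are cleared first. Put
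$$
\alpha=a/B,\quad \ell=L+3,\quad \kappa=\lceil\log_2(BS\ell(x+y))\rceil,\quad A=m(m+1),\quad b=\tbinom m2 .
$$
In running-time and size bounds, implied constants may depend on $m$ and $C$. Sequences vanish at negative indices, and $\tilde\nu$ is the piecewise-linear interpolation of $\nu$.

An *episode* with budget $c\ge1$ starts when the player chooses phases $\theta_1,\dots,\theta_{mc}\in\{0,1/B,\dots,1-1/B\}$ and an action $j_0=\pm1$. We set $\theta_0=0$. Before each later row, the player chooses $j_t\in\{-1,0,1\}$ using the history. Each nonzero action is a *participation* and spends one unit of budget. Row $t$ shows $f_t\in\mathbb Z$, with probability $\tilde\nu(u_t+\Delta_t)$ under $P$ and $\tilde\nu(u_t)$ under $Q$, where
$$
u_t=f_t+\theta_t+\sum_{i=1}^m\alpha_if_{t-i},\qquad
\Delta_t=j_t+\sum_{i=1}^m\alpha_ij_{t-i}.\tag{2}
$$
The episode ends after $m$ consecutive rows with action zero. A new one starts if budget remains. Define
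$$
G_c(x,y)=\max_{\text{strategies}}\ \sum_{\text{histories}}\max(xP,yQ).
$$
This is the game of [1, (21), (24), (F.3)], whose additional option to stop early never helps. The task is to compute $G_C(x,y)$ exactly. The privacy payoff is
$$
G_C(1,\lambda)-\lambda=\max_{\text{strategies}}\ \sum_{\text{histories}}(P-\lambda Q)_+ .\tag{3}
$$

### 3.2 A triangular phase cover

Let $\Theta_t$ consist of $0$, $1$ and the fractional parts of $-\sum_{i\le\min(t,m)}\alpha_iw_i$, over integers $|w_i|\le(mC+1)(L+2)$. The next lemma is the cover of [1, Appendix F.2], with a smaller count for the first $m-1$ phases.

**Lemma 1 (critical phases).** For $c\le C$, the value $G_c$ is unchanged if each $\theta_t$ ranges over $\mathbb R$, or only over $\Theta_t$. In the latter case there are $O(\ell^{m^2i-b})$ choices of $(\theta_1,\dots,\theta_{mi})$.

## 4 Faster compilation through stored suffix curves

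Each new episode costs one extra output row, but its triangular cover saves $b$ in the exponent. For $m\ge2$, the saving pays for the row. A second saving comes from evaluating the last $k$ participations at all weights at once.

**Theorem 2 (exact point compilation).** Fix $m\ge1$, $C\ge2$ and $0\le k\le C-2$. Put
$$
E_k=\begin{cases}3C-2-2k,&m=1,\\ AC-b-m+1-mk,&m\ge2,\end{cases}
\qquad
E'_k=m^2\binom{k+2}2+(m+1-b)k+2m .
$$
Then $G_C(x,y)$ can be computed exactly with
$$
O\big(\ell^{\max(E_k,E'_k)}\kappa^2\log\ell\big)\ \text{bit operations},\qquad
O\big(\ell^{\max(E'_k,\,m(C-k-2)+1)}\kappa\big)\ \text{bits of space}.
$$
A suitable $k$ gives time exponent $AC-\sqrt{2AC}+O_m(1)$ for $m\ge2$, and $3C-2\sqrt{6C}+O(1)$ for $m=1$.

**Algorithm 1. Compilation with cutoff $k$.**

1. **Store root curves.** Construct $G_0,\dots,G_{k+1}$ as piecewise-linear functions.
2. **Store suffix curves.** Construct every continuation curve that follows a participation leaving budget $k$.
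3. **Evaluate larger roots.** Enumerate critical words lexicographically. For each word, expand the episode until it ends or reaches a stored curve.
4. **Reuse recursive values.** Keep the value at the end of an episode for as long as the phases it consumed are unchanged.

Appendix A proves Lemma 1 and Theorem 2.

| $(m,C)$ | Time in [1] | Time here, best $k$ | Space in [1] | Space here, $k=0$ |
|---|---|---|---|---|
| $(2,2)$ | 11 | 10 | 8 | 8 |
| $(3,2)$ | 22 | 19 | 15 | 15 |
| $(1,10)$ | 28 | 22 | 16 | 9 |
| $(2,10)$ | 67 | 52 | 48 | 17 |
| $(3,10)$ | 126 | 106 | 96 | 25 |

Table 1. Exponents of $\ell$. The time exponent at $k=0$ never exceeds that of [1].

## 5 A lower bound through programmed preparations

SETH [10] asserts that for every $\delta>0$ there is a clause width at which satisfiability on $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

**Theorem 3 (support-exponent lower bound).** Fix $m\ge1$ and $C>3J+8$, where $J=\lceil\sqrt{2C}\rceil$. Under SETH, no algorithm computes $G_C$ in time $\ell^{A(C-3J-8)}\kappa^{O(1)}$. This holds even for inputs with $\kappa=(\log\ell)^{O(1)}$.

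The proof has three stages. The mechanism simulates a counting game, the counting game runs simple programs, and these programs decide satisfiability.

### 5.1 A counting game

Let $n=mC$. Take an integer $M>2m$, put $U=M^n$, and take $\beta\in(U\mathbb Z)^m$ with $\beta_1\ne0$. Set $\bar\alpha_i=-1/M$ for $i<m$ and $\bar\alpha_m=1/M$. For a sequence $e$, let $\mathsf Te$ be the solution $f$ of $f_t+\sum_i\bar\alpha_if_{t-i}=e_t$, and put
$$
\phi_t(e)=\sum_{i=1}^m\beta_i(\mathsf Te)_{t-i}.
$$
The map $\mathsf T$ is a convolution. Its coefficient is $1$ at lag zero, is $\pm1/M$ at lag one, and lies in $M^{-i}\mathbb Z$ at lag $i$.

The *symbols* are finitely many integers, pairwise at least 10 apart. A symbol $e$ has a *kind* $k_e\in\{-1,1,2\}$, a *weight* $\mu_e>0$, an integer *label* $v_e$, a *bonus* $\xi_e$ and a *slope* $\gamma_e\ge0$. The only symbol of kind 1 is the *delimiter* $0$, with $\mu_0=1$ and $v_0=\xi_0=\gamma_0=0$. All other labels are positive. There is also an integer target $\Lambda\ge1$.

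A play divides $C$ *periods* into episodes. An episode of $i\ge1$ periods has slots $0,\dots,mi$, and each slot reveals one symbol. At its start, the player chooses a sign $j$ and a word $(\tau_t,\omega_t)\in M^{-1}\mathbb Z\times\mathbb Z$ for $t\ge1$. We set $\tau_0=0$. Before each slot $m,2m,\dots$, the player decides whether it is the last slot of the episode, subject to the total of $C$ periods.

The first and last slots require kind $j$. Other multiples of $m$ require kind $2j$, and the remaining slots require kind $-j$. Let $\sigma_t$ be the sign of the required kind. The *slack* is the integer
$$
\varrho_t=\omega_t-\sigma_t\phi_t(e)\quad(t\ge1),\qquad\varrho_0=0 .
$$
An episode is *admitted* if its symbols have the required kinds, $\mathsf T(e+\tau)$ is integral in its slots, and all slacks are nonnegative. If every episode is admitted and the labels sum to $\Lambda$, the play pays
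$$
\Big(\prod\mu_{e_t}\Big)\Big(\sum(\xi_{e_t}-\gamma_{e_t}\varrho_t)\Big)_+ ,\tag{4}
$$
with the product and sum taken over all its slots. Other plays pay zero. We call the sum in (4) the *score*. The *value* is the maximum, over strategies, of the total payment of all plays.

**Lemma 4 (embedding).** Suppose all data of a counting game have numerators and a common denominator of at most $d$ bits, and $\Lambda,v_e\le d$. Put $L=\max|e|+10$. In time $Ld^{O(1)}$, one can construct an input for Section 3.1 with this $L$ and $\kappa=d^{O(1)}$, whose answer determines the value to within $1/4$.

Appendix B proves this by placing a steep step of $\nu$ at each symbol.

### 5.2 Programs

Set
$$
c^*=3J+5,\qquad n_0=m(C-c^*),\qquad D=(m+1)n_0-3m^2-2 .
$$
Then $0<A(C-3J-8)<D\le m^2J^2$. Let $R=2^r$, $N=Dr$ and $\mathcal X=\{0,\dots,2^N-1\}$. From now on $x$ denotes an element of $\mathcal X$, and *polynomial* means $N^{O(1)}$. Put $\iota=1$ if $m\ge2$, and $\iota=2$ if $m=1$.

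For $c\ge4$, let $I_c=\{3m,\dots,mc-1\}$, and let $z=(z_t)_{t\in I_c}$ range over integers $0\le z_t<R^m$. A *test* $\chi(z)$ is a $\{0,1\}$-valued function, possibly constant, of one base-$R$ digit of one specified $z_t$. A *program* with budget $c$ is a list of instructions of the following forms, with rational constants $\mu>0$ and $g,g_t\ge0$.

- A **payment** is $\mu\chi(z)\,(x+g+\sum_tg_tz_t)$.
- An **option** is $\mu\max\{H'(x),\,\chi(z)(x+g)\}$, where $H'$ is the value of a program with budget $c-\iota$.
- A **sum** is $\sum_yH'(\langle y,z\rangle)$, where $H'$ is the value of a program with budget $c^*$ and $y\in\{0,\dots,R-1\}^{n_0-2}$. Here $\langle y,z\rangle\in\mathcal X$ is written in base $R$ as $y$ followed by the $m$-digit numbers $z_{3m},\dots,z_{n_0-1}$.

Only the *root* program, which has budget $C$ and input $x=0$, contains a sum, and it contains exactly one.

Let the integer $\Xi\ge1$ bound the constants in a program's instructions and all constants of the programs it calls, directly or indirectly. Put $K=2^{N^2}\Xi^{C+1}$, and count $K^2$ among the program's constants. Its *value* is
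$$
H(x)=(x+K^2)+|I_c|(x+K)+\max_z\ (\text{total of its instructions}).\tag{5}
$$
The first two terms are rewards that force the player to follow the program.

**Lemma 5 (running a program).** Let $N$ be large, and let a root program and all programs it calls have polynomial total description length. In time $RN^{O(1)}$, one can construct a counting game with value $H(0)$, with $\max|e|\le RN^{O(1)}$, and with polynomial $d$ in Lemma 4.

Appendix C gives the proof. The next lemma allows coefficients of either sign.

**Lemma 6 (signed coefficients).** Let $H_1,H_2,\dots$ be values of programs with budget $c-\iota$. Let $F(x,z)$ be a rational linear combination of terms $\chi$, $\chi x$, $\chi z_t$ and $\chi H_i(x)$. There is a program with budget $c$, using $O(N)$ instructions per term, whose value is
$$
\max_zF(x,z)+W(x).
$$
Here $W$ is an explicit combination of $1$, $x$ and those $H_i$ that occur in $F$ with a negative coefficient.

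*Proof.* Let $\mu>0$. The term $\mu\chi x$ is a payment. For $V\in\{1,z_t\}$, two payments give $\chi\cdot(x+\mu V)+(1-\chi)x=\mu\chi V+x$. If $g\ge\max_{\mathcal X}H_i$, an option and a payment give
$$
\mu\max\{H_i,(1-\chi)(x+g)\}+\mu\chi\cdot(x+g)=\mu\chi H_i+\mu(x+g).
$$
So every positive term is available up to an affine function of $x$. For a negative term, use $-\chi V=(1-\chi)V-V$. The leftover $-V$ is independent of $z$ unless $V=z_t$, in which case it is a combination of bit tests. ∎

### 5.3 Digit extraction and the proof of Theorem 3

Take a formula in conjunctive normal form with fixed clause width, padded to $N=Dr$ variables. Identify assignments with elements of $\mathcal X$. We build $J+2$ layers of programs, with budgets $c_i=c^*-(J+2-i)\iota$. Each budget is at least $J+3$, so $|I_{c_i}|\ge mJ$.

**1. Reading the bits.** Put $\Omega=R^{m^2J}$. Since $\Omega^J\ge2^N$, we can write $x=\sum_{i=1}^Jx_i\Omega^{J-i}$ with blocks $0\le x_i<\Omega$. Define
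$$
\hat x_i=\Omega^{i-J}\Big(x+\tfrac12-\sum_{h<i}x_h\Omega^{J-h}\Big),\qquad
\Psi_i=x_i\hat x_i-\tfrac12x_i(x_i+1).
$$
Let $\mathcal V_i$ be the span of $1,x,\Psi_1,\dots,\Psi_i$ and the bits of $x_1,\dots,x_i$. We claim that $\mathcal V_i$ is spanned by $1$, $x$ and the values of polynomially many programs with budget $c_i$.

No programs are needed for $\mathcal V_0$. Assume the claim for $i-1$, and note that $\hat x_i\in\mathcal V_{i-1}$. Let $u\in\{0,\dots,\Omega-1\}$ be the concatenation of $mJ$ coordinates of $z$. It is linear both in bit tests and in the $z_t$. Hence Lemma 6 applies to
$$
F=u\hat x_i-\tfrac12u(u+1).
$$
Passing from $u-1$ to $u$ changes $F$ by $\hat x_i-u$. The unique maximizer is therefore $u=x_i$, with value $\Psi_i$ and margin at least $\Omega^{-J}/2$.

Adding $\Omega^{-J}/4$ times one bit of $u$ preserves the maximizer, and adds that multiple of the corresponding bit of $x_i$ to the maximum. We thus obtain $\Psi_i$ and every bit of $x_i$ modulo $\mathcal V_{i-1}$. Applying Lemma 6 with $F=H$ carries each earlier spanning value $H$ to budget $c_i$, up to an affine function. This proves the claim.

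**2. Evaluating the formula.** Every literal lies in $\mathcal V_J$. For a clause $q$, let one digit of $z$ select one of its literals, and let $F$ be the selected literal. Lemma 6 gives a program with budget $c_{J+1}$ and value
$$
H_q=\mathbf 1[x\text{ satisfies }q]+W_q,\qquad W_q\in\mathcal V_J .
$$
Carry the spanning programs of $\mathcal V_J$ to this budget as well. With a nonconstant test $\chi$, apply Lemma 6 to
$$
F=\chi\cdot\Big(1+\sum_q(H_q-W_q-1)\Big).
$$
Each $H_q$ has a positive coefficient. The resulting program has budget $c^*$ and value
$$
H'(x)=\mathbf 1[x\text{ satisfies the formula}]+W(x),\qquad W\in\mathcal V_J .
$$

**3. Cancelling the remainder.** The function $W$ is a quadratic polynomial in the blocks plus a linear function of the bits. In $\langle y,z\rangle$, no block boundary splits a coordinate $z_t$, because the block length $m^2J$ is a multiple of $m$. Hence $\sum_yW(\langle y,z\rangle)$ is a quadratic polynomial in the $z_t$ plus a linear function of their bits. Its coefficients follow in polynomial time from the first two moments of a uniform digit.

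This function is a combination of terms $\chi$ and $\chi z_t$, so the payments in the proof of Lemma 6 can subtract it. Let the root consist of these payments and the sum instruction for $H'$. Its value is a known constant plus
$$
\max_z\ \#\{y:\langle y,z\rangle\text{ satisfies the formula}\}.
$$
This integer is positive exactly when the formula is satisfiable.

**4. Cost.** There are constantly many layers, so all descriptions have polynomial length. Lemmas 4 and 5 produce, in time $RN^{O(1)}$, one input with $\ell\le RN^{O(1)}$ and polynomial $\kappa$. Padding the support ensures $\ell\ge R$, so $\kappa=(\log\ell)^{O(1)}$. An algorithm with exponent $A(C-3J-8)\le D-1$ would decide the formula in time $2^{(1-1/D)N}N^{O(1)}$. Since $D$ does not depend on the clause width, this contradicts SETH. ∎

## 6 Discussion

Theorems 2 and 3 prove (1), and the reduction explains both parts of the leading coefficient. Each participation supplies $m$ phases carrying $m$ base-$R$ digits each, and $m$ outputs carrying one digit each.

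For $m=1$, our bounds leave the coefficient of $C$ between 2 and 3. For $m\ge2$, they leave the constant in front of $\sqrt C$ undetermined. The hard inputs use irregular laws, signed taps and growing $B$, so faster methods for discrete Gaussians or bounded denominators remain possible.

# Supplementary proofs

## A Critical phases and compilation cost

### A.1 Proof of Lemma 1

Given real phases, choose integers $h_0=0,h_1,\dots$ successively so that $\theta_t+h_t+\sum_i\alpha_ih_{t-i}\in[0,1)$. Using these new phases and relabeling $f$ as $f-h$ preserves (2). Phases in $[0,1]$ therefore suffice.

For such phases, induction gives $|f_t|\le(t+1)(L+2)$ on histories of positive $Q$-mass. The same bound holds for $f_t+j_t$ under $P$. Fix a terminal event $\mathcal A$ and every part of the strategy except the first word. Each history uses $\theta_t$ in at most one row, so $xP(\mathcal A)+yQ(\mathcal A^c)$ is affine in $\theta_t$ between consecutive points of $\Theta_t$. Move the phases to maximizing endpoints one at a time, and treat later episodes by induction on the budget.

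The endpoints are multiples of $1/B$, so the relabeling turns them into a legal word. Finally, $|\Theta_t|=O(\ell^{\min(t,m)})$ and $\sum_{t=1}^{mi}\min(t,m)=m^2i-b$. ∎

### A.2 Proof of Theorem 2

Represent each convex homogeneous curve by the sorted list of its linear pieces. Rescaling the arguments adds no pieces. A sum or maximum of such curves has at most their total number of pieces, and it can be constructed with logarithmic overhead. Each row has $O(\ell)$ relevant outputs, and an episode with $i$ participations has at most $mi+1$ rows.

**Root curves.** Define $s_0=0$ and $s_c=s_{c-1}+m^2c-b+m+1$. We claim that $G_c$ has $O(\ell^{s_c})$ pieces. For one word, the branches with $i$ participations in the first episode contribute $O(\ell^{mi+1+s_{c-i}})$ pieces. This bound is largest at $i=1$. Multiplying by the number of words proves the claim.

**Suffix curves.** After a participation leaving budget $k$, the continuation depends on the last $m$ outputs, the last $m$ actions and the next $m(k+1)$ phases. There are $O(\ell^{m+m^2(k+1)})$ such keys. By the same count as above, each curve has $O(\ell^{m+s_k})$ pieces. The total exponent is $2m+m^2(k+1)+s_k=E'_k$, which is at least $s_{k+1}$.

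**Point queries.** Let $c\ge k+2$. If the first episode contains the participation leaving budget $k$, it occurs by row $m(c-k-1)$. Expanding all words therefore has exponent
$$
m^2c-b+m(c-k-1)+1=Ac-b-m+1-mk .
$$
A recursive call arises when the episode ends after $i\le c-k-2$ participations. Its arguments depend only on the branch and on $\theta_1,\dots,\theta_{mi}$. Compute these values once for each such prefix, and discard them when the prefix changes. This makes $O(\ell^{Ai-b+1})$ calls and stores $O(\ell^{mi+1})$ values at a time.

The query exponent $t_c$ thus satisfies
$$
t_c\le\max\Big\{Ac-b-m+1-mk,\ \max_{1\le i\le c-k-2}(Ai-b+1+t_{c-i})\Big\}.
$$
For $m\ge2$ we have $b\ge1$, and induction bounds $t_c$ by the first term. For $m=1$, induction gives $t_c\le3c-2-2k$.

**Bit lengths and the cutoff.** Every stored coefficient is an event probability with denominator $(BS)^{(m+1)C}$. All operands therefore have $O(\kappa)$ bits, which gives the stated time and space. Since $E'_k=m^2k^2/2+O_m(k+1)$, we have $E'_k\le E_k$ for some $k=\sqrt{2AC}/m-O_m(1)$ when $m\ge2$, and for some $k=\sqrt{6C}-O(1)$ when $m=1$. ∎

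## B Embedding the counting game

This appendix proves Lemma 4.

### B.1 The input and its words

For a large integer constant $c_0$, put $Z=1+M|\beta_1|2^{c_0d}$ and $X=Z^{c_0d}$. Set
$$
B=MZ^2,\qquad \alpha_i=\bar\alpha_i+\beta_iZ^{-2},\qquad
\lambda=X^{2(m+1)C}Z^\Lambda\prod_i|\alpha_i|^C .
$$
Then $\sum_i|\alpha_i|<1$, and $a_1=\pm Z^2+M\beta_1$ is coprime to $B$.

For a symbol $e$ of kind $k$, let $p_e=\mu_eZ^{-2v_e}$ and $q_e=p_eZ^{-v_e}(1-\xi_e/Z)$. Assign the unnormalized masses
$$
\nu_0(e+k)=p_e,\qquad \nu_0(e)=q_eX^{-2|k|},\qquad
\nu_0(e-\operatorname{sgn}k)=(1+\gamma_eZ)\,q_eX^{-2|k|}.
$$
If $k=2$, also put $\nu_0(e+1)=X^{-2}$. Every other integer in $[-L,L]$ has mass $X^{-1}$. Normalize $\nu_0$ to obtain $\nu$. The normalizer is $1+O(Z^{-2})$, and all bit lengths are $d^{O(1)}$.

Call $e+k$ the *top* of $e$. Define the *depth* of an atom as the exponent of $1/X$ in its mass. The tops are exactly the atoms of depth zero.

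We consider phases $\theta_t=-\tau_t-Z^{-2}\zeta_t$, where $\tau_t\in M^{-1}\mathbb Z$ and $\zeta_t\in\mathbb Z$ have magnitude $2^{O(d)}$. They include $\Theta_t$, so by Lemma 1 they give the exact value (3). They correspond to words of the counting game through
$$
\omega_t=\sigma_t(\zeta_t-\phi_t(\tau))\in\mathbb Z .
$$
The size restriction also costs nothing in the counting game. We may reduce each $\tau_t$ modulo $U$, and clip each $\omega_t$ to within one of the range of $\sigma_t\phi_t$.

### B.2 Powers of $X$ force the episode structure

In this subsection, implied constants are at most $Z^{O(d)}$. Every nonzero interpolation coefficient is at least $1/B$.

A history has $P=O(1/X)$ unless every $u_t+\Delta_t$ is at distance less than one from a top. Assume this condition, and put $h_t=\lceil|\Delta_t|\rceil\le2$. Round $u_t$ toward that top to obtain an integer $u'_t$. Its distance from the top is at most $h_t$, so its depth is at most $2h_t$.

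We have $h_t\le|j_t|+\mathbf 1[(j_{t-1},\dots,j_{t-m})\ne0]$. Summing over all episodes gives $\sum h_t\le(m+1)C$. If the depths of the $u'_t$ sum to less than $2(m+1)C$, then $\lambda Q>1$ and the history pays zero. Every one of these inequalities must therefore be an equality.

Equality requires consecutive participations within an episode to be exactly $m$ rows apart. Since $\alpha_m>0$, it also requires them to have equal signs. These are the schedules of the counting game, and $h_t\operatorname{sgn}\Delta_t$ is the kind required in slot $t$.

Put $s_t=|\Delta_t|+1-h_t$. It equals 1 in the first row of an episode and runs through $|\alpha_1|,\dots,|\alpha_m|$ in each period. Since $u'_t$ has depth $2h_t$, we have $u_t=u'_t-\sigma_t\rho_t$ with $0\le\rho_t<s_t$, and one of two cases holds.

- In a *regular* row, $u'_t$ is a symbol $e_t$ of the required kind. The unnormalized $Q$-factor is $X^{-2h_t}q_{e_t}(1+\gamma_{e_t}Z\rho_t)$.
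- In an *irregular* row, $h_t=1$ and $u'_t=e_t+1$ for a symbol $e_t$ of kind 2. The unnormalized $Q$-factor is $X^{-2}(1-\rho_t+O(1/X))$.

In both cases the unnormalized $P$-factor is $(s_t-\rho_t)p_{e_t}+O(1/X)$. There are $2^{O(d)}$ histories. Dropping all $O(1/X)$ terms thus changes (3) by less than $Z^{-2\Lambda-2}$, and we drop them.

### B.3 Powers of $Z$ force admission

Implied constants are now at most $2^{O(d)}$, independently of $c_0$. Histories with $\sum v_{e_t}>\Lambda$ have $P=O(Z^{-2\Lambda-2})$. For the others,
$$
\frac{\lambda Q}{P}=Z^{\Lambda-\sum v_{e_t}}\prod_t\pi_t,\qquad
\pi_t=\frac{(1-\xi_{e_t}/Z)(1+\gamma_{e_t}Z\rho_t)}{1-\rho_t/s_t}\quad\text{in regular rows}.
$$
An irregular row has $\pi_t\ge Z^3/\mu_{e_t}$. In all rows, $\pi_t\ge1-O(1/Z)$. A positive payoff therefore requires $\sum v_{e_t}=\Lambda$ and only regular rows.

In a first row, $\rho_0=0$. For $t\ge1$,
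$$
u_t=\Big(f_t+\sum_i\bar\alpha_if_{t-i}-\tau_t\Big)+Z^{-2}\Big(\sum_i\beta_if_{t-i}-\zeta_t\Big).
$$
The first bracket lies in $M^{-1}\mathbb Z$, and $s_t=1/M+O(Z^{-2})$. So this bracket is $e_t$ or $e_t-\sigma_t/M$. The second alternative gives $1-\rho_t/s_t=O(Z^{-2})$ and hence zero payoff.

Thus $f=\mathsf T(e+\tau)$ and $\rho_t=Z^{-2}\varrho_t\ge0$, so every episode is admitted. Conversely, every admitted play defines such a history, and the correspondence between $e$ and $f$ is causal. For these histories,
$$
P=M^{-mC}Z^{-2\Lambda}\Big(\prod\mu_{e_t}\Big)(1+O(Z^{-2})),\qquad
1-\frac{\lambda Q}P=\frac1Z\sum(\xi_{e_t}-\gamma_{e_t}\varrho_t)+O(Z^{-2}).
$$
These estimates are uniform over strategies. Hence $M^{mC}Z^{2\Lambda+1}(G_C(1,\lambda)-\lambda)$ differs from the counting value by $O(1/Z)$. This is below $1/4$ when $c_0$ is large. ∎

## C Running programs in the counting game

This appendix proves Lemma 5. The intended episodes have sign $+1$, so $\sigma_t=1$ when $m\mid t$ and $\sigma_t=-1$ otherwise.

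### C.1 Construction

**1. Copies, tracks and anchors.** Unfold the calls into a tree. Each option receives its own copy of the program it calls, and the sum receives two copies. The depth is constant, so there are polynomially many copies.

In a copy with budget $c$, treat the term $|I_c|(x+K)$ of (5) as one payment for each $t\in I_c$, with the constant test 1 on $z_t$. We call these payments *guards*. Each instruction, including each guard, receives a *track*: a set of symbols for each slot $1,\dots,mc-1$. The track of the sum uses only slots $1,\dots,n_0-1$. Track symbols have kind 2 in slots divisible by $m$ and kind $-1$ elsewhere.

Each copy also receives an *anchor* symbol of kind 2 and, if $m\ge2$, one of kind $-1$. Its anchor sequence $e^*$ is the unique episode of $c$ periods that consists of delimiters and these anchors and has the required kinds.

**2. Residues.** For each copy, put $o=e^*+M\mathsf T^{-1}h$, with $h_0=0$ and integers $1\le h_t\le M$. Explicitly,
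$$
o_t=e^*_t+Mh_t\pm h_{t-1}\pm\dots\pm h_{t-m}.
$$
Thus $o_1\equiv e_1^*$ modulo $M$, but not modulo $U$. For $t\ge2$, the choice of $h_{t-1}$ can give $o_t$ any residue modulo $M$.

Take $M$ polynomial and large enough, and place the anchors in $[0,M)$. Arrange that all anchors and all $o_t$ with $2\le t<mc$, over all copies, have distinct residues that are multiples of 10 in $[10,M-10]$. Every track symbol for slot $t$ will be congruent to $o_t$ modulo $U$.

**3. Positions.** Write $\phi_t(e)=\sum_{i\ge1}\psi_ie_{t-i}$. Choose $\beta$ so that $\psi_i=MUR^{m-i}$ for $i\le m$. This means $\beta_i=\psi_i+\sum_{k<i}\bar\alpha_k\psi_{i-k}\in U\mathbb Z$. For $i>m$ we have $\psi_i=-\sum_k\bar\alpha_k\psi_{i-k}$. Hence $|\psi_i|\le\psi_1/2$ for every $i\ge2$.

For a track testing $z_t$, let $h'_s=0$ if $s=0$ or $t-m\le s<t$, and let $h'_s=2^s$ otherwise. The integer sequence $M\mathsf T^{-1}h'$ is annihilated by $\phi_t$. It is nonzero at every $s\ge1$, because one of $h'_s,\dots,h'_{s-m}$ is nonzero and the nonzero term of largest index dominates. For the sum track, use the sequence with $t=3m$.

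Greedily multiply these sequences by polynomial positive integers so that any two differ in every slot $s\ge1$. Call the resulting sequence of a track $\delta$. Its symbols for slot $s$ are
$$
o_s+U(2R\delta_s+\eta_s),
$$
where $\eta_s=0$ except in the following slots.

- On a track testing $z_t$, let $\eta_{t-i}=\sigma_t(Y\mathbf 1[i=1]-y_i)$ for $1\le i\le m$ and $0\le y_i<R$. Here $y_i$ stands for the $i$-th most significant digit of $z_t$. For the tested digit, keep only the values with $\chi=1$.
- On the sum track, let $\eta_s=y_s\in\{0,\dots,R-1\}$ for $s\le n_0-2$. The last slot has a *coin* $\eta_{n_0-1}\in\{0,1\}$.

Take $Y=RN^{O(1)}$ large enough. All symbols are then distinct, and they are at least 10 apart by Step 2. For $0\le w<R^m$, define
$$
\omega_t[w]=\sigma_t\phi_t(o)+UY\psi_1-MU^2w .
$$
On a track testing $z_t$,
$$
\varrho_t=\omega_t-\omega_t\Big[\sum_iR^{m-i}y_i\Big].\tag{C.1}
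$$
On every other track of the copy, and on $e^*$, the parameter $Y$ contributes at most $UY\psi_1/2$ to $|\phi_t|$. So for large $Y$, their slack at $t$ is positive whenever $\omega_t\ge\omega_t[R^m-1]$.

**4. Weights and scores.** Give the slot-1 symbols of each track the weight $\mu$ of its instruction, using $1/2$ for the sum. All other weights are 1. Anchors have slope zero and bonus $K^2/(mc-1)$.

On a payment track, give slot $t\in I_c$ the slope $g_t/(MU^2)$. When $\omega_t=\omega_t[z_t]$ for all $t\in I_c$, the quantity $-\sum\gamma_{e_t}\varrho_t$ equals $\sum g_tz_t$ plus an affine function of the symbols. That function is a sum of one-symbol terms. We can therefore choose bonuses so that the track's score is $g+\sum g_tz_t$.

In the same way, give the sum track the score $\langle y,z\rangle$, which is linear in the $y_s$ and $z_t$ with nonnegative coefficients. An option track has bonus $g$ in its last slot. All unspecified slopes and bonuses are zero.

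Finally, on every track testing $z_t$, increase the slope in slot $t$ by more than the total of $|\xi|$ in any play. Slacks are integers, so a paying play has zero slack at that symbol.

**5. Labels.** Form an acyclic graph with an entry node for each copy and one common sink. Each track is a path from its copy's entry node to the sink, with one edge per slot, subject to two modifications.

- On an option track, the node after slot $m\iota-1$ is the entry node of the called copy.
- On the sum track, the two coin values are separate edges, ending at the entry nodes of the two called copies.

The anchors of a copy form one more path from its entry node to the sink, with one edge per anchor. An anchor edge has *multiplicity* equal to the number of occurrences of that anchor in $e^*$. Other edges have multiplicity 1.

Assign positive integers $\Pi$ to the nodes, increasing along edges, with no nontrivial integer relation whose absolute coefficients sum to at most $n!\,(2(m+1)C+2)$. A greedy choice, as for Sidon sets, excludes polynomially many values at each step. So $\Pi$ is polynomial. Give each symbol on an edge the label
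$$
v=n!\,\frac{\Pi(\text{head})-\Pi(\text{tail})}{\text{multiplicity}},
\qquad\text{and put}\quad \Lambda=n!\,\big(\Pi(\text{sink})-\Pi(\text{root entry})\big).
$$

The labels of a play sum to $\Lambda$ exactly when its edge counts, divided by the multiplicities, form a unit flow from the root entry to the sink. This flow is integral off the anchor paths. Each entry node has only one anchor path, so conservation makes the flow integral there too. Hence **the labels sum to $\Lambda$ exactly when the non-delimiter symbols, in some order, form one path from the root entry to the sink.**

All the size bounds of Lemma 5 now hold.

### C.2 Optimal play

We use two facts. The first follows from the kind requirements, since no symbol has kind $-2$.

**(K)** If $c$ periods are split into $i$ admitted episodes, they contain exactly $c-i$ symbols of kind 2.

The second follows from the coefficients of $\mathsf T$.

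**(R)** Let $e,e'$ be integer sequences that agree modulo $U$ before slot $t$. If $\mathsf T(e+\tau)$ and $\mathsf T(e'+\tau)$ are both integral in slot $t+1$, then $e_t\equiv e'_t\pmod M$.

Indeed, the difference of those two entries is $\pm(e_t-e'_t)/M$ plus an integer.

Suppose the completed episodes were admitted and followed the path to the entry node of a copy with budget $c$, using one episode per caller. Suppose their score is $x\in\mathcal X$. We prove by induction on $c$ that the optimal continuation, divided by the weight accumulated so far, is $H(x)$. The root case is Lemma 5.

The remaining symbols of a paying play form a path from this entry node to the sink. This path cannot be the rest of a calling option's track, because that part has $c$ symbols of kind 2, contrary to (K).

There are $2^{O(N)}$ continuations. One that avoids this copy's anchors and guards pays at most $2^{O(N)}\Xi^{C+1}$. Under any strategy, all such continuations together pay $o(K)$. Those through guards pay at most $2^{O(N)}K=o(K^2)$ in total.

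**6. The anchor is collected.** The sign $+1$ and the word $\tau=-e^*$, $\omega_t=\omega_t[0]$ allow the player to collect $x+K^2$ from $e^*$ and $x+K$ from each guard. An optimal strategy must therefore earn a payment on the anchor path. By (K) and the kind requirements, that continuation is the single episode $e^*$. So the sign is $+1$, slot 1 is not last, and $\mathsf T(e^*+\tau)$ is integral.

It follows that $\mathsf T(o+\tau)$ is integral. Every initial part of a track, closed by a delimiter, then satisfies the integrality condition.

**7. Tracks appear in order.** Apply (R) with $e'=o$. In an admitted episode, slot 1 contains either $e^*_1$ or a slot-1 symbol of a track of this copy. In the first case, the only paying continuation is $e^*$. In the second, induction on $t$ shows that each slot $t\ge1$ before the last contains a slot-$t$ symbol of this copy. In a paying play, Step 5 puts all these symbols on one track.

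**8. The word encodes a choice of $z$.** By (K), a payment track pays only if its episode uses all $c$ periods. By (C.1), the guard at $t$ pays at most once, and only if $\omega_t=\omega_t[z_t]$ for some $0\le z_t<R^m$. Losing a guard costs at least $K$, which the other tracks cannot recover. An optimal word therefore has this form for every $t\in I_c$.

In slots outside $I_c$, all slopes of this copy vanish. Raising $\omega_t$ to at least $\omega_t[0]$ there loses nothing. Steps 3 and 4 now show that each payment track earns exactly its instruction.

**9. Options.** After slot 1 of an option track, the next decision comes before slot $m\iota$. Ending there earns $\mu H'(x)$ by induction. Otherwise Step 7 keeps the play on the track, and (K) requires it to use all remaining periods. This earns $\mu\chi(z)(x+g)$. The player takes the larger amount.

**10. The sum is not ended early.** On the sum track, continuing past slot $n_0$ earns nothing, by Step 7. Ending at slot $n_0$ earns $\sum_yH'(\langle y,z\rangle)$ by induction, since the two coin values cancel the weight $1/2$.

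Suppose instead that the player ends at a slot $t<n_0$, where $t\ge2$ by Step 6. The coin has not appeared. Let $n'$ be the number of choices of the unseen digits $y_s$, and let $K'$ be the constant of the called program. Ignoring the common weight, waiting until slot $n_0$ would earn at least $2n'K'^2$.

After the early ending, continuations that avoid the anchors of both called copies pay $o(K'^2)$ in total. By (K), a paying continuation through one of those anchor paths is a single episode. Among its possible symbols, the residue modulo $M$ determines the residue modulo $U$. By (R), any two such episodes admitted by one word agree modulo $U$ in every slot.

They therefore have the same anchors, the same coin and the same arrangement of track slots. So there are at most $n'$ of them, and each pays at most $K'^2+2^{O(N)}$. Ending early earns at most $(1+o(1))n'K'^2$, which is not optimal.

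Adding the anchor, the guards and the instructions, and maximizing over $z$, gives (5). ∎
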